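# On the Convergence of Squared-Variable SQP for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Wright proposed solving a linear program by writing its nonnegative variables as squares and applying sequential quadratic programming (SQP), with steplengths set to a fixed fraction $\tau$ of the distance to the boundary. The method did well in their experiments but sometimes diverged, and they suggested that other steplengths might be the remedy. We show that no value of $\tau$ is safe. For every $\tau\in(0,1)$ there is a strictly feasible linear program on which the method cycles forever from its standard starting point. We then show that the method can be repaired without changing its search direction. Square-summable fractions give convergence on every solvable linear program. Constant primal and dual steplengths, essentially in the ratio $1:2$, solve feasibility problems in polynomially many iterations. Applied to the optimality conditions, this rule solves linear and semidefinite programs with solutions of norm at most $r$ to accuracy $\epsilon$ in $O(n\log^2(2nr/\epsilon))$ iterations, with no barrier parameter, centering term, or line search.

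## 1. Introduction

Consider the linear program

$$\min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge 0, \tag{LP}$$

where $x\in\mathbb R^n$ and $A$ has full row rank. Squared-slack variables (SSV) turn it into the equality constrained problem

$$\min_{x,v}\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x=v\odot v. \tag{LP-Sq}$$

The SSV-SQP method of Ding and Wright [5, Section 4] applies Newton's method to the first-order conditions of (LP-Sq). It shortens each step so that $v$ and the multiplier $s$ of the second constraint stay positive. An iteration costs about the same as one of a primal-dual interior-point method, but the two methods differ in three ways.

1. SSV-SQP has no centering term.
2. The constraint $x=v\odot v$ is nonlinear, so each step creates new infeasibility.
3. At a feasible point, the step in $x$ is twice the primal-dual affine-scaling step.

In the experiments of [5], SSV-SQP often came within a small factor of a predictor-corrector method in iteration count. It also failed on some problems, with complementarity small and infeasibility growing, and it failed less often with shorter steps. The authors suggested that the steplength strategy might be the key to improving it [5, Section 5.2.2]. We know of no global convergence result for the method, positive or negative.

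Newton methods for squared slacks go back to Tapia [16]. Evtushenko and Zhadan [7] use the quadratic substitution to derive methods that work in the original variables. Armand and Orban [1] show that SQP can stall when a slack is exactly zero, a case that positivity of $v$ excludes. Tang and Toh [15] obtain global convergence for the squared formulation by interleaving Riemannian steps with projected gradient steps.

The closest results concern affine scaling, which also has no centering term. Tsuchiya and Muramatsu [17] prove that primal affine scaling converges, even on degenerate problems, for step fractions up to $2/3$. Mascarenhas [11] shows that it can fail with the fraction $0.999$. Monteiro, Adler, and Resende [12] prove an $O(nL^2)$ bound, where $L$ is the input length, for short-step primal-dual affine scaling from a feasible, well-centered point. For semidefinite programming, see de Klerk, Roos, and Terlaky [4] for a similar bound and Muramatsu and Vanderbei [13] for failures. All these methods maintain feasibility, so their analyses do not cover item 2.

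### Motivation, Outline, Contributions

We ask whether SSV-SQP is a correct algorithm, and whether steplengths alone can make it correct and efficient. Section 2 puts the iteration in a convenient form. We then prove three results.

- **Cycling (Section 3).** For every fixed step fraction, however small, SSV-SQP cycles on some linear program. There is thus no analog of the threshold $2/3$.
- **Convergence (Section 4).** With a common primal and dual steplength and square-summable fractions, it solves every linear program that has a solution.
- **Complexity (Section 5).** With constant steplengths that offset item 3, it is polynomial on strictly feasible linear and semidefinite feasibility problems. Optimization problems are covered through their optimality conditions.

The first result takes most of the work. We prescribe the iterates and then look for a problem that generates them, an idea used for first-order methods by Goujaud, Dieuleveut, and Taylor [8]. Here it leads to a question about a convex cone, which we settle by duality and a limit of long periods.

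### Notation

We write $\odot$ for the componentwise product and $\mathbf 1$ for the vector of ones. Superscripts count iterations, and $+$ marks the next iterate. For matrices, $\langle X,S\rangle=\operatorname{tr}(XS)$ and $\|\cdot\|$ is the spectral norm. We identify $\mathbb Z_p$ with the integers in $(-p/2,p/2]$, so that $|k|$ is the distance to $0$ around the cycle.

## 2. The SQP step

At a point $(x,v,\lambda,s)$ with $v,s>0$, the search direction of [5] solves

$$\begin{aligned}
A^T\Delta\lambda+\Delta s&=c-A^T\lambda-s, & A\Delta x&=b-Ax,\\
\Delta x-2v\odot\Delta v&=v\odot v-x, & s\odot\Delta v+v\odot\Delta s&=-s\odot v.
\end{aligned}\tag{2.1}$$

The pair $(x,v)$ is updated with steplength $\alpha_P$, and $(\lambda,s)$ with steplength $\alpha_D$. Let $\alpha_P^{\max}$ and $\alpha_D^{\max}$ be the largest steplengths in $[0,1]$ that keep $v$ and $s$, respectively, nonnegative. The fraction-to-boundary rule of [5] is

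$$\alpha_P=\tau\,\alpha_P^{\max},\qquad \alpha_D=\tau\,\alpha_D^{\max}. \tag{FTB}$$

We write $y=v\odot v$ and $\rho=y-x$.

**Lemma 2.1.** *There is a unique $\xi\in\mathbb R^n$ such that $\hat x=y\odot(\mathbf 1-2\xi)$ and $\hat s=s\odot\xi$ satisfy*

$$A\hat x=b,\qquad \hat s\in c+\operatorname{range}(A^T). \tag{2.2}$$

*It depends continuously on $(v,s)$ and on the data. The solution of (2.1) has $\Delta v=-v\odot\xi$, $\Delta x=\hat x-x$, and $\Delta s=\hat s-s$. Moreover,*

$$\rho^+=(1-\alpha_P)\rho+\alpha_P^2\,y\odot\xi\odot\xi. \tag{2.3}$$

*Proof.* With $\hat s=c-A^T\hat\lambda$, condition (2.2) is a linear system for $\hat\lambda$ with the positive definite matrix $2A\operatorname{diag}(y_i/s_i)A^T$. Substituting $\Delta v=-v\odot\xi$ shows that (2.1) is equivalent to (2.2). For (2.3), subtract $x^+=(1-\alpha_P)x+\alpha_P\hat x$ from

$$y^+=(1-\alpha_P)y+\alpha_P\hat x+\alpha_P^2\,y\odot\xi\odot\xi. \qquad\blacksquare$$

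## 3. Cycling for every step fraction

**Theorem 3.1.** *Let $\tau\in(0,1)$. There is an instance of (LP) with $c=0$, with $A\in\mathbb R^{p\times n}$ entrywise positive and of full row rank, and with a strictly positive feasible point, that has the following property. Start SSV-SQP with rule (FTB) from $x^0=v^0=s^0=\mathbf 1$ and $\lambda^0=0$. Then*

*(a) $\alpha_P^{\max}=\alpha_D^{\max}$ at every iteration;*

*(b) $v^{k+p}=v^k$ for all $k$, and $s^k\to0$ geometrically;*

*(c) there is $\epsilon_0>0$ such that $\|Ay^k-b\|_2\ge\epsilon_0$ for all $k$, and $\min_i x_i^k\le-\epsilon_0$ for all large $k$.*

The starting point in [5, Section 5.2] is $x^0=s^0=100M\mathbf 1$, where $M$ is the largest of the $\infty$-norms of $A$, $b$, and $c$. Multiplying $(A,b)$ by a constant makes $100M=1$ and does not affect $x^k$, $v^k$, or $s^k$. The theorem therefore covers that initialization. By (a), it also covers the variant that uses the smaller of the two steplengths for all variables.

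Before giving the proof, we note a consequence for nondegenerate problems.

**Corollary 3.2.** *For the instance in Theorem 3.1 there is $\epsilon_1>0$ with the following property. For every $K$, all instances in some neighborhood of $(A,b,0)$ satisfy*

$$\max\Big\{-\min_i x_i^k,\ \|A^T\lambda^k+s^k-c\|_\infty\Big\}>\epsilon_1,\qquad k=0,1,\dots,K.$$

*Proof.* On the instance itself, the second quantity is positive for every $k$, and the first is at least $\epsilon_0$ for large $k$. Each iterate depends continuously on the data. $\blacksquare$

Each such neighborhood contains nondegenerate instances with rational data, and solutions are uniformly bounded near $(A,b,0)$. Even on nondegenerate instances, then, rule (FTB) has no iteration bound in terms of the dimension, the accuracy, and the size of the solution.

### 3.1. Loops

Fix $\tau$ and a small $\beta>0$. We impose finitely many smallness conditions on $\beta$ below, each depending only on $\tau$. Define

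$$\alpha=\frac{2\beta}{1+\beta},\qquad \gamma=\frac{3\beta}{2},\qquad T=\tau-(1-\tau)\beta,$$

and require $\alpha<\tau$ and $T>3\tau/4$. Suppose that both steplengths equal $\alpha$, and write $\xi_i=(1-t_i/\beta)/2$. Lemma 2.1 gives

$$v_i^+=v_i\,\frac{1+t_i}{1+\beta},\qquad s_i^+=s_i\,\frac{1-t_i}{1+\beta},\qquad \hat x_i=\frac{v_i^2t_i}{\beta}. \tag{3.1}$$

We look for iterates in which $v^k$ and $s^k/\nu^k$ are periodic, where $\nu=(1-\gamma)/(1+\beta)$. The next definition describes one coordinate of such a sequence.

**Definition 3.3.** A *trajectory* is a sequence of real triples $(v_k,\sigma_k,t_k)$ with $v_k,\sigma_k>0$, $|t_k|\le T$, and

$$v_{k+1}=v_k\,\frac{1+t_k}{1+\beta},\qquad \sigma_{k+1}=\sigma_k\,\frac{1-t_k}{1-\gamma}. \tag{3.2}$$

We write $f_k=v_k^2t_k$. A *loop* is a trajectory indexed by $\mathbb Z_p$.

Trajectories can be shifted in time, and $v$ and $\sigma$ can be scaled by independent positive factors.

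Each variable of our linear program will be a loop, and its column of $A$ will be $(\sigma_m)_{m\in\mathbb Z_p}$. The condition $A\hat x=b$ then says that the sum of $f_k\sigma_m$ over all the loops does not depend on $k$. The next proposition shows that no linear inequality prevents this.

**Proposition 3.4.** *The following holds for all large $p$. If $h\in\mathbb R^{\mathbb Z_p}$ satisfies $\sum_\ell h_\ell=0$ and*

$$\sum_{k,m\in\mathbb Z_p}h_{m-k}\,f_k\,\sigma_m\ge0\quad\text{for every loop}, \tag{3.3}$$

*then $h=0$.*

We need two lemmas. The first, proved in Appendix A, lets us close pieces of trajectories into loops. Let

$$\mathcal K=\{u\in\mathbb R^2: |u_1|\le3\beta,\ |u_1+u_2|\le\beta/4\}.$$

**Lemma 3.5.** *There are constants $N_0$ and $C_0$ with the following property. Let $P_0,\dots,P_N\in\mathbb R^2$, where $N\ge N_0$ and $P_{k+1}-P_k\in\mathcal K$ for all $k$. Then some trajectory with $|t_k|\le\tau/2$ has $(\log v_k,\log\sigma_k)$ equal to $P_k$ for $k=0,N$, and within distance $C_0$ of $P_k$ for all $k$.*

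The second supplies a family of test trajectories. Let $B_1=1/(1-\gamma)$ and $B_3=(1+\beta)^2$. For small $\beta$ we have $1<B_1<B_3$.

**Lemma 3.6.** *For each $B\in[B_1,B_3]$ there is a trajectory on $\mathbb Z$ with $\sigma_k=1+B^k$, $v_0=1$, and $|t_k|\le\tau/2$. Along it, $v_k^2\sigma_k$ decays exponentially in $|k|$, and $f\not\equiv0$. The function $Q(B)=\sum_kf_kB^k$ satisfies $Q(B_1)>0$, and $Q(B_2)<0$ for some $B_2\in(B_1,B_3)$.*

*Proof.* By (3.2), we must take $t_k=1-\sigma_{k+1}/(B_1\sigma_k)$, which is $O(\beta)$. Then

$$\frac{v_{k+1}^2\sigma_{k+1}}{v_k^2\sigma_k}=\frac{B_1}{B_3}(1+t_k)(1-t_k^2).$$

As $k\to-\infty$, we have $t_k\to\gamma$, so $f\not\equiv0$ and the ratio tends to $(1+\gamma)^2/(1+\beta)^2>1$. As $k\to+\infty$, we have $t_k\to1-B/B_1\le0$, and the limit of the ratio is at most $B_1/B_3<1$. Both limits are uniform in $B$. This proves the decay and shows that $Q$ is continuous.

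For $B=B_1$, every $t_k$ is positive, so $Q(B_1)>0$. For $B=B_3$, let $u_k=(1+\beta)^kv_k$. Then $u_k^2\le v_k^2\sigma_k$ is summable and $u_{k+1}=(1+t_k)u_k$. Hence

$$Q(B_3)=\sum_ku_k(u_{k+1}-u_k)=-\frac12\sum_k(u_{k+1}-u_k)^2<0.$$

Continuity gives $B_2$. $\blacksquare$

### 3.2. Proof of Proposition 3.4

Fix $\kappa$ with $B_2<e^\kappa<B_3$, so that $\kappa<2\beta$. Suppose that a nonzero $h=h^{(p)}$ exists for infinitely many $p$. Normalize it so that

$$\max_\ell\ e^{\kappa|\ell|}\,|h^{(p)}_\ell|=1,$$

and let $\ell_p$ attain the maximum. Passing to a subsequence, either $\ell_p$ is constant or $|\ell_p|\to\infty$. We derive a contradiction in each case. Constants $C$ may depend on the test trajectories but not on $p$.

**Case 1: $\ell_p$ is constant.** Along a further subsequence, $h^{(p)}$ converges pointwise to a nonzero sequence $h$ on $\mathbb Z$. It satisfies $|h_\ell|\le e^{-\kappa|\ell|}$ and, by dominated convergence, $\sum_\ell h_\ell=0$.

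Take the trajectory of Lemma 3.6 with $B\in[B_1,B_2]$. We allow one value $\sigma_j$ to be replaced by $\sigma_j+\epsilon$ with $|\epsilon|$ small, recomputing $t$ and $v$ from (3.2) and $v_0=1$. We claim that

$$\sum_{k,\ell\in\mathbb Z}h_\ell\,f_k\,\sigma_{k+\ell}\ge0. \tag{3.4}$$

To see this, keep the trajectory for $|k|\le N:=\lfloor\sqrt p\rfloor$. Join its two ends along the rest of $\mathbb Z_p$ by applying Lemma 3.5 to a straight segment. The increments of the segment are $O(N/p)$, so they lie in $\mathcal K$ for large $p$.

On the resulting loop, $\log\sigma$ is within a constant of a function with Lipschitz constant $\log B$. Hence

$$|h^{(p)}_\ell f_k\sigma_{k+\ell}|\le C\,v_k^2\sigma_k\,(Be^{-\kappa})^{|\ell|}.$$

On the joining arc, $v_k^2\sigma_k$ is at most a constant times the larger of its two end values, and these are exponentially small in $N$. The terms of (3.3) with $k$ on that arc therefore sum to $o(1)$. Dominated convergence applied to the remaining terms gives (3.4).

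Let $\hat h(B)=\sum_\ell h_\ell B^\ell$, which is continuous on $[B_1,B_2]$. For $\epsilon=0$, (3.4) reads $\hat h(B)Q(B)\ge0$. Thus $\hat h(B_1)\ge0\ge\hat h(B_2)$, and we can fix $B\in[B_1,B_2]$ with $\hat h(B)=0$.

For this $B$, the perturbed inequality (3.4) reduces to

$$\epsilon\sum_kh_{j-k}f_k(\epsilon)\ge0.$$

Here $f(\epsilon)\to f$ in $\ell^1$ as $\epsilon\to0$, and $\epsilon$ can have either sign. So $\sum_kh_{j-k}f_k=0$ for every $j$. The Fourier series of $h$ and $f$ are real analytic, neither vanishes identically, and their product is zero. This is a contradiction.

**Case 2: $L:=|\ell_p|\to\infty$.** Write $\ell=\ell_p$. Along a subsequence, $e^{\kappa L}h^{(p)}_{\ell+j}\to h_j$ for each $j\in\mathbb Z$, where $|h_0|=1$ and $|h_j|\le e^{\kappa|j|}$.

Consider two trajectories on $\mathbb Z$. Suppose that the first has $v_k\le C(1+\beta)^{-|k|}$, and let $f$ be its sequence from Definition 3.3. Let $g$ be the $\sigma$-sequence of the second, and suppose that $g_j\le C(1+\beta)^{-2|j|}$. We claim that

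$$\sum_{k,j\in\mathbb Z}h_{j-k}\,f_k\,g_j\ge0. \tag{3.5}$$

*A loop with two peaks.* On $\mathbb Z_p$ define

$$D(k)=\tfrac12\big(|k|-|k-\ell|+L\big).$$

This function is 1-Lipschitz, and it does not decrease along any step that increases $|k|$. It satisfies $0\le D(k)\le|k|$ and $0\le L-D(k)\le|k-\ell|$. With $\eta=\beta/10$, define the reference path

$$P_k=\Big(-\kappa D(k)-\eta|k|,\ \ -\kappa\big(L-D(k)\big)-\eta|k-\ell|\Big).$$

Its increments $u$ satisfy $|u_1|\le2.1\beta$ and $|u_1+u_2|\le\beta/5$, so they lie in a fixed compact subset of the interior of $\mathcal K$.

Let $N=\lfloor\sqrt L\rfloor$. We build a loop in three parts.

- On the window $|k|\le N$, use the first trajectory, with $\sigma$ scaled so that $\log\sigma_0$ is the second coordinate of $P_0$.
- On the window $|k-\ell|\le N$, use the second trajectory shifted by $\ell$, with $v$ scaled so that $\log v_\ell$ is the first coordinate of $P_\ell$.
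- On each of the two remaining arcs, add to $P$ the linear interpolant of the discrepancies $(\log v_k,\log\sigma_k)-P_k$ at the ends of the arc, and apply Lemma 3.5.

The discrepancies on both windows are $O(N)$. The interpolant thus changes the increments by $O(N/L)=o(1)$, so the lemma applies for large $p$.

*Domination.* For this loop define

$$\psi_k=2\log v_k+\kappa D(k),\qquad \psi'_m=\log\sigma_m+\kappa\big(L-D(m)\big).$$

On the reference path, these quantities would equal $-\kappa D(k)-2\eta|k|$ and $-\eta|m-\ell|$. With $\epsilon=\min\{\eta/2,\ 2\log(1+\beta)-\kappa\}>0$, we have

$$\psi_k\le C-\epsilon|k|,\qquad \psi'_m\le C-\epsilon|m-\ell|. \tag{3.6}$$

We check the first bound in three ranges.

- For $|k|\le N$, it follows from $D(k)\le|k|$ and the decay of $v$.
- For $N\le|k|\le L/2$, the value of $\psi$ on the interpolated path falls by at least $2\eta-o(1)$ at each step away from $0$, and the loop stays within $C_0$ of that path.
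- For $|k|>L/2$, we have $\psi_k\le O(N)-2\eta|k|\le-\epsilon|k|$ for large $p$.

The second bound is proved in the same three ranges of $|m-\ell|$. It uses $L-D(m)\le|m-\ell|$, the decay of $g$, and the rate $\eta$ in place of $2\eta$.

Since $|m-k|\ge D(m)-D(k)$, we have

$$e^{\kappa L}\,|h^{(p)}_{m-k}f_k\sigma_m|\le e^{\psi_k+\psi'_m}.$$

Multiply (3.3) by $e^{\kappa L}$ and put $m=\ell+j$. By (3.6), dominated convergence gives (3.5).

*Three test trajectories.* For the second trajectory, take $g_0=1$, with $t_j=-\tau/2$ for $j<0$ and $t_j=\tau/2$ for $j\ge0$. Then $g_j=q_1^j$ for $j\le0$ and $g_j=q_2^j$ for $j\ge0$, where

$$q_1=\frac{1+\tau/2}{1-\gamma},\qquad q_2=\frac{1-\tau/2}{1-\gamma}.$$

For the first trajectory we use two choices.

- Take $v_0=1$, with $t_k=\tau/2$ for $k\le0$ and $t_k=0$ for $k>0$. This gives $f^+_k=(\tau/2)q^k$ for $k\le0$ and $f_k^+=0$ for $k>0$, where $q=(1+\tau/2)^2/(1+\beta)^2$.
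- Take $v_k=(1+\beta)^{-|k|}\big(1+(-1)^k\tau/4\big)$. Then $|t_k|\le2\tau/3+O(\beta)<T$. The resulting sequence $f_k^-=v_k\big((1+\beta)v_{k+1}-v_k\big)$ satisfies

$$f_k^-+f_{k+1}^-=(1+\beta)^{-2|k|}\big(-\tau^2/4+O(\beta)\big)<0\quad\text{for all }k.$$

For small $\beta$, all three trajectories have the required decay, as do their shifts.

Put $\phi_k=\sum_jh_{j-k}g_j$, so that $|\phi_k|\le Ce^{\kappa|k|}$. Applying (3.5) to the shifts of $f^\pm$ gives

$$\Phi_i^\pm:=\sum_k\phi_{k+i}f_k^\pm\ge0\quad\text{for all }i.$$

Summing the absolutely convergent series $\sum_{i,k}(\phi_{k+i}+\phi_{k+i-1})f_k^+f_i^-$ in the two possible orders yields

$$\sum_i\Phi_i^+\,(f_i^-+f_{i+1}^-)=\sum_i\Phi_i^-\,(f_i^++f_{i+1}^+).$$

The right side is nonnegative, and every coefficient $f_i^-+f_{i+1}^-$ on the left is negative. Hence $\Phi^+\equiv0$. Since $\Phi_i^+-q^{-1}\Phi_{i-1}^+=(\tau/2)\phi_i$, we get $\phi\equiv0$. But the explicit form of $g$ gives

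$$\phi_1-(q_1+q_2)\phi_0+q_1q_2\,\phi_{-1}=(q_2-q_1)h_0\ne0.$$

This contradiction completes the proof. $\blacksquare$

### 3.3. Proof of Theorem 3.1

Since $\alpha<\tau$, we can fix an integer $J$ with

$$(1-\tau)^{2J}<\tau^2(1-\alpha)^{J-1}. \tag{3.7}$$

Take $p$ large. By Lemma 3.5, some loop has $t_0=T$ and $t_1=\dots=t_J=-T$. We call it the *blocking loop*.

**Balancing a list of loops.** For a loop, define $R\in\mathbb R^{\mathbb Z_p}$ by $R_\ell=\sum_kf_k\sigma_{k+\ell}$. By Proposition 3.4, the convex cone generated by these vectors and $\pm\mathbf 1$ lies in no closed half-space, so it is the whole space.

Any finite list of loops can therefore be enlarged so that some combination of its vectors $R$, with all weights positive, equals $\chi\mathbf 1$ for a scalar $\chi$. Replace each loop by its $p$ shifts, and index the resulting loops by $i$. We obtain weights $\mu_i>0$ with

$$\sum_i\mu_i\,f_{ki}\,\sigma_{mi}=\chi\quad\text{for all }k,m\in\mathbb Z_p. \tag{3.8}$$

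Scale each loop so that $v_{0i}=\sigma_{0i}=1$, absorbing the factors into $\mu_i$.

Our initial list contains the blocking loop, some loops chosen below, and loops whose vectors $\sigma$ span $\mathbb R^p$. To see that the last group exists, suppose that $h$ is orthogonal to the $\sigma$ of every loop. Then $\sum_mh_{m-k}\sigma_m=0$ for every loop and every $k$. Summing over $k$ gives $\sum_\ell h_\ell=0$, so $h=0$ by Proposition 3.4.

**Strict feasibility.** Let $A=[\sigma_{mi}]$ and $b_m=\beta^{-1}\sum_i\mu_if_{0i}\sigma_{mi}$. Then $A$ has full row rank and $b=(\chi/\beta)\mathbf 1$. From (3.2),

$$\sigma_k-(1-\gamma)\sigma_{k+1}=t_k\sigma_k. \tag{3.9}$$

Together with (3.8), this gives $\gamma\chi=\sum_i\mu_it_{0i}^2>0$.

The $p$ shifts of any $\sigma$ sum to a positive multiple of $\mathbf 1$. Hence $b$ is a combination of all the columns of $A$ with positive coefficients. Because $A$ has full row rank, this property survives small changes in $A$ and $b$.

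**Integer weights.** To start from $\mathbf 1$, we need all weights to be equal. We get them by a perturbation argument in the spirit of Seymour and Zaslavsky [14].

Let $\mathcal S$ be the set of $t\in(-1,1)^p$ for which (3.2) is $p$-periodic. In the coordinates $z_k=\log(1+t_k)$, it is the level set

$$\sum_k\log(2-e^{z_k})=p\log(1-\gamma)$$

inside the open simplex $\{z:\ z_k<\log2,\ \sum_kz_k=p\log(1+\beta)\}$. The function on the left is strictly concave, tends to $-\infty$ at the boundary, and has maximum $p\log(1-\beta)>p\log(1-\gamma)$. So $\mathcal S$ is a real analytic manifold homeomorphic to a $(p-2)$-sphere, and in particular it is connected.

Using $v_0=\sigma_0=1$, define the analytic matrix-valued map

$$\Psi(t)=\big[(f_k-f_0)\sigma_m\big]_{k,m},\qquad t\in\mathcal S.$$

The open subset $\mathcal U=\mathcal S\cap(-T,T)^p$ is nonempty by Lemma 3.5. Let $\mathcal E$ be the span of the ranges of the derivatives of $\Psi$ at points of $\mathcal U$. Finitely many points suffice to span $\mathcal E$, and we include their loops in the initial list.

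By (3.8), $\sum_i\mu_i\Psi(t_{\cdot i})=0$. Suppose that a linear functional vanishes on $\mathcal E$. Its composition with $\Psi$ is locally constant on $\mathcal U$, hence constant on $\mathcal S$, hence zero by this relation. It follows that $\Psi(\mathcal S)\subset\mathcal E$.

The weighted sum is therefore a submersion into $\mathcal E$ as a function of the chosen points of $\mathcal U$. By the implicit function theorem, we can replace $\mu$ by a nearby rational vector and move those points slightly so that $\sum_i\mu_i\Psi(t_{\cdot i})=0$ still holds. The blocking loop and its shifts are not moved.

Now clear denominators and repeat loop $i$ exactly $\mu_i$ times. We obtain $n$ loops, a matrix $A=[\sigma_{mi}]$, and a vector $b$ such that

$$\sum_{i=1}^n\sigma_{mi}\,f_{ki}=\beta b_m\quad\text{for all }k,m. \tag{3.10}$$

Full row rank and strict feasibility are preserved.

**The iterates.** We show by induction that $v_i^k=v_{ki}$ and $s_i^k=\nu^k\sigma_{ki}$. This holds for $k=0$. At iteration $k$, put $\xi_i=(1-t_{ki}/\beta)/2$. Then $A\hat x=b$ by (3.1) and (3.10). By (3.9), $\hat s$ is a combination of rows $k$ and $k+1$ of $A$. Thus $\xi$ is the vector of Lemma 2.1.

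All shifts of the blocking loop are present, so $\max_it_{ki}=T$ and $\min_it_{ki}=-T$. Hence

$$\max_i\xi_i=\max_i(1-\xi_i)=\frac{\beta+T}{2\beta}=\frac\tau\alpha>1.$$

It follows that $\alpha_P^{\max}=\alpha_D^{\max}=\alpha/\tau$, so both steplengths equal $\alpha$. Comparing (3.1) with (3.2) completes the induction and proves (a) and (b).

**Infeasibility.** By (2.3), $\rho^k\ge0$ for all $k$. For each $k\ge J$, some shift $i$ of the blocking loop has $t=-T$, that is, $\alpha\xi_i=\tau$, at iterations $k-J,\dots,k-1$. For this index,

$$y_i^k=(1-\tau)^{2J}y_i^{k-J},\qquad \rho_i^k\ge\tau^2(1-\alpha)^{J-1}y_i^{k-J}.$$

By (3.7) and periodicity, $x_i^k=y_i^k-\rho_i^k$ is at most a fixed negative number.

Finally, $Ay^k-b=A\rho^k+(1-\alpha)^k(Ax^0-b)$. Since $A$ is entrywise positive, the entries of $Ay^k-b$ are positive for large $k$. By periodicity they are positive for all $k$, and they take only finitely many values. This proves (c). $\blacksquare$

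*Remark 3.1.* The cycle is caused by the last term of (2.3). A primal-dual interior-point method keeps $x>0$ and multiplies $Ax-b$ by $1-\alpha_P$ at every step, so it cannot return to an infeasible point.

*Remark 3.2.* The cycling instance has real data, and we have not estimated its size. We do not claim that the cycle attracts nearby iterates, or that it accounts for the particular numerical failures reported in [5].

## 4. Convergence with square-summable fractions

The cycle needs a steady supply of new infeasibility. With a common steplength and fraction $\tau_k$, the last term of (2.3) is at most $\tau_k^2y$. It turns out to be enough to make these terms summable.

**Theorem 4.1.** *Suppose that (LP) has a solution. Start from any $v^0,s^0>0$ and any $\lambda^0$, with $x^0=v^0\odot v^0$. At iteration $k$, take*

$$\alpha_P=\alpha_D=\tau_k\min\{\alpha_P^{\max},\alpha_D^{\max}\},$$

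*where $\tau_k\in(0,1)$, $\sum_k\tau_k=\infty$, and $\sum_k\tau_k^2<\infty$. Then $Ax^k-b$, $A^T\lambda^k+s^k-c$, $\rho^k$, and $(y^k)^Ts^k$ tend to zero. The sequence $\{x^k\}$ is bounded, and all its limit points solve (LP).*

*Proof.* Let $\alpha_k$ be the common steplength and $\theta_k=\prod_{j<k}(1-\alpha_j)$. Let $(x^*,\lambda^*,s^*)$ be a primal-dual solution. We drop the index $k$ when it is clear.

The rule ensures that $\alpha$, $\alpha\xi_i$, and $\alpha(1-\xi_i)$ are all at most $\tau$. The last two have a positive sum, so both are at most $\tau$ in absolute value.

**The products $v_is_i$.** We have

$$v_i^+s_i^+=v_is_i\big(1-\alpha+\alpha^2\xi_i(1-\xi_i)\big)\ge(1-\alpha)\Big(1-\frac{\tau^2}{1-\tau}\Big)v_is_i.$$

These products are always positive and $\sum_k\tau_k^2<\infty$. Hence $v_i^ks_i^k\ge c_1\theta_k$ for some $c_1>0$.

**A merit function.** Let $G=(x^*)^Ts+(s^*)^Ty+y^Ts$. By (2.2), $(\hat x-x^*)^T(\hat s-s^*)=0$, so $(x^*)^T\hat s+(s^*)^T\hat x=\hat x^T\hat s$. With $u_i=\alpha\xi_i$, it follows that

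$$G^+=(1-\alpha)\big((x^*)^Ts+(s^*)^Ty\big)+\sum_is_i^*y_iu_i^2+\sum_iy_is_i\,\varphi(u_i),$$

where

$$\begin{aligned}
\varphi(u)&=(1-u)^2(1-\alpha+u)+u-2u^2/\alpha\\
&=1-\alpha+2\alpha u-u^2\,(1+\alpha-u+2/\alpha).
\end{aligned}$$

For $u\le1$, the factor in parentheses on the last line is at least $2$, so $\varphi(u)\le1-\alpha+\alpha^2/2$. Therefore $G^+\le(1-\alpha+\tau^2)G$, and $G^k\le c_2\theta_k$ for some $c_2$.

Combining the two estimates gives $c_1\theta_k\sum_iv_i^k\le(y^k)^Ts^k\le c_2\theta_k$, so $v^k$ is bounded. By (2.3),

$$0\le\rho_i^k\le c_3\sum_{j<k}\frac{\theta_k}{\theta_{j+1}}\,\tau_j^2 \tag{4.1}$$

for some $c_3$. Thus $\rho^k$ and $x^k$ are bounded too.

**The steps do not stall.** Suppose that $\sum_k\alpha_k<\infty$, so that $\inf_k\theta_k>0$. We use an orthogonality relation familiar from infeasible interior-point methods [10]. Let $\bar x=\theta x^0+(1-\theta)x^*$ and $\bar s=\theta s^0+(1-\theta)s^*$. Then $A(x-\bar x)=0$ and $s-\bar s\in\operatorname{range}(A^T)$, so

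$$(\bar x+\rho)^Ts=y^Ts-(x-\bar x)^T\bar s.$$

The right side is bounded, so $s^k$ is bounded. Since $v_i^ks_i^k\ge c_1\theta_k$, the pairs $(v^k,s^k)$ stay in a compact subset of the open orthant. By Lemma 2.1, $\xi^k$ is bounded. Then $\alpha_k$ is at least a fixed multiple of $\tau_k$, which contradicts $\sum_k\tau_k=\infty$.

Hence $\theta_k\to0$. The two linear residuals are proportional to $\theta_k$, and $G^k\to0$. Dominated convergence in (4.1) gives $\rho^k\to0$. Each limit point of $\{x^k\}$ is therefore feasible and complementary to $s^*$, and so is optimal. $\blacksquare$

## 5. Polynomial complexity

We now use unequal steplengths,

$$\alpha_P=a,\qquad\alpha_D=\frac{2a}{1+2a}. \tag{5.1}$$

With $u_i=a\xi_i$, Lemma 2.1 gives

$$y_i^+s_i^+=(1-\alpha_D)\,y_is_i\,(1-3u_i^2+2u_i^3).$$

There is no term linear in $u_i$, so the products $y_is_i$ stay nearly equal without any centering. This is the mechanism of [12]. The new difficulty is that the infeasibility created in (2.3) decays only about half as fast as these products. We show that this does no harm when the objective is zero.

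### 5.1. Feasibility problems

The proof is no harder for matrices. Let $\mathcal A$ be a surjective linear map on the symmetric $n\times n$ matrices. We seek $X\succeq0$ with $\mathcal A(X)=b$. The squared-variable formulation [6] is

$$\min_{X,F}\ 0\quad\text{s.t.}\quad\mathcal A(X)=b,\ \ X=FF^T, \tag{Feas-Sq}$$

with $F\in\mathbb R^{n\times n}$. This is the Burer–Monteiro factorization [2] with a square factor. (For low-rank factors, Cifuentes and Moitra [3] give guarantees under random perturbation of the data.)

The SQP step solves

$$\begin{aligned}
\mathcal A^*(\Delta\lambda)+\Delta S&=-\mathcal A^*(\lambda)-S, & \mathcal A(\Delta X)&=b-\mathcal A(X),\\
\Delta X-F\Delta F^T-\Delta F\,F^T&=FF^T-X, & S\Delta F+\Delta S\,F&=-SF.
\end{aligned}\tag{5.2}$$

Write $Y=FF^T$, $\hat X=X+\Delta X$, and $\hat S=S+\Delta S$. The system says that $\hat S\in\operatorname{range}(\mathcal A^*)$, $\mathcal A(\hat X)=b$, and

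$$\Delta F=-S^{-1}\hat SF,\qquad \hat X=Y-S^{-1}\hat SY-Y\hat SS^{-1}. \tag{5.3}$$

When $Y,S\succ0$, the operator $Z\mapsto S^{-1}ZY+YZS^{-1}$, familiar from [9], is positive definite. The step is then uniquely defined. If $\mathcal A(X)=A\operatorname{diag}(X)$ and the starting matrices are diagonal, all iterates are diagonal and (5.2) is exactly (2.1) with $c=0$.

**Theorem 5.1.** *Suppose that $\mathcal A(X^\circ)=b$ for some $X^\circ$ with $X^\circ\succeq\delta I$ and $\operatorname{tr}X^\circ\le n$, where $\delta>0$. Define*

$$\Lambda=2\log\frac{10n}\delta,\qquad N=n(3+\Lambda),\qquad a=\frac1{100N},\qquad K=\Big\lceil\frac\Lambda a\Big\rceil,\qquad\theta_k=(1-a)^k.$$

*Start from $X^0=F^0=S^0=I$ and use the constant steplengths (5.1). Then the first $K=O(n\log^2(10n/\delta))$ steps are well defined, and*

$$\bar X=\frac{X^K-\theta_KI}{1-\theta_K}$$

*satisfies $\mathcal A(\bar X)=b$ and $\bar X\succ0$.*

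The trace condition can be arranged by scaling $b$. It already holds for the instance of Theorem 3.1, because row $0$ of that $A$ is $\mathbf 1^T$ and $Ay^0-b$ is positive. The steplengths (5.1) thus solve that instance from the same starting point at which (FTB) cycles.

*Proof.* Let $X_c$ minimize $\operatorname{tr}X-\log\det X$ subject to $\mathcal A(X)=b$. Then $\Sigma_c:=X_c^{-1}$ lies in $I+\operatorname{range}(\mathcal A^*)$. Expanding $\langle X^\circ-X_c,\Sigma_c-I\rangle=0$ gives $\langle X^\circ,\Sigma_c\rangle+\operatorname{tr}X_c\le2n$, so

$$\operatorname{tr}X_c\le2n,\qquad\operatorname{tr}\Sigma_c\le2n/\delta. \tag{5.4}$$

**Scaled variables.** At iteration $k$, let $\Sigma=(1+2a)^kS$ and $\hat\Sigma=(1+2a)^k\hat S$. Then $\Sigma^+=\Sigma+2a\hat\Sigma$, so $\Sigma$ stays in $I+\operatorname{range}(\mathcal A^*)$. Define

$$\Xi=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2},\quad H=\Sigma^{1/2}F,\quad W=HH^T,\quad M=H^TH,\quad E=\operatorname{tr}(W\Xi^2).$$

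The matrices $W$ and $M$ have the same eigenvalues. From (5.3),

$$\Sigma^{1/2}F^+=(I-a\Xi)H,\qquad\Sigma^+=\Sigma^{1/2}(I+2a\Xi)\Sigma^{1/2},$$

and therefore

$$M^+=M-a^2H^T\,\Xi^2(3I-2a\Xi)\,H. \tag{5.5}$$

Since $\mathcal A(\hat X)=\mathcal A(X_c)$, we also have

$$\langle X_c,\hat\Sigma\rangle=\langle\hat X,\hat\Sigma\rangle=\operatorname{tr}(W\Xi)-2E. \tag{5.6}$$

**The products stay balanced.** We prove by induction on $k\le K$ that $\Sigma^k\succ0$, $M^k\preceq I$, and

$$\operatorname{tr}(I-M^k)\le4a^2\sum_{j<k}E_j,\qquad\langle X_c,\Sigma^k\rangle+2a\sum_{j<k}E_j\le2n+\frac{kan}2. \tag{5.7}$$

The case $k=0$ follows from (5.4). Assume the claim for $k$. Since $ka\le2\Lambda$, the last bound in (5.7) is at most $N-n$. Hence

$$a^2\sum_{j<k}E_j\le\frac1{200},\qquad\operatorname{tr}(I-W)\le\frac1{50},\qquad\frac{49}{50}I\preceq W\preceq I. \tag{5.8}$$

In particular, $Y\succ0$ and the next step is well defined. By (5.6),

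$$\|\Xi\|^2\le2E\le\big(\operatorname{tr}W+\langle X_c,\Sigma\rangle\big)\|\Xi\|\le N\|\Xi\|.$$

Thus $a\|\Xi\|\le1/100$, which gives $\Sigma^+\succ0$. By (5.5), it also gives $M^+\preceq M$ and $\operatorname{tr}(M-M^+)\le4a^2E$. Finally, $\Xi\preceq I/4+\Xi^2$, so (5.6) gives $\langle X_c,\hat\Sigma\rangle\le n/4-E$. This completes the induction.

**The infeasibility becomes small.** Let $R=Y-X+\theta I$, where $\theta=\theta_k$. As in (2.3),

$$R^0=I,\qquad R^+=(1-a)R+a^2\Delta F\Delta F^T,$$

so $R\succeq0$. Also $\mathcal A(X)=\theta\mathcal A(I)+(1-\theta)b$, so $\mathcal A(Y-R)=(1-\theta)b$. Hence

$$\big\langle Y-R-(1-\theta)X_c,\ \Sigma-\Sigma_c\big\rangle=0.$$

Put $U=\Sigma^{-1/2}\Sigma_c\Sigma^{-1/2}$ and $z=\langle R,\Sigma_c\rangle+\theta N$. Expanding the identity, and using $\operatorname{tr}W\le n$ and $\operatorname{tr}U^{-1}=\langle X_c,\Sigma\rangle\le N$, we get

$$\operatorname{tr}(WU)+\operatorname{tr}U^{-1}+\langle R,\Sigma\rangle\le2n+z.$$

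By (5.8), $\operatorname{tr}(WU)\ge\operatorname{tr}U-\|U\|/50$. The quantity $d=\operatorname{tr}(U+U^{-1})-2n$ satisfies $d\ge0$ and $\|U\|\le d+2$. It follows that

$$\frac{49}{50}\,d+\langle R,\Sigma\rangle\le z+\frac1{25}, \tag{5.9}$$

and in particular $\|U\|\le2z+3$.

Now $\langle\Delta F\Delta F^T,\Sigma_c\rangle=\operatorname{tr}(\Xi W\Xi\,U)\le E\|U\|$. Therefore

$$z_{k+1}\le(1-a)z_k+a^2E_k(2z_k+3)\le(1-a)\,e^{3a^2E_k}z_k+3a^2E_k.$$

We have $\theta_K\le e^{-\Lambda}=\delta^2/(100n^2)$. By (5.4) and $\delta\le1$, we also have $z_0\le2n/\delta+N\le13n^2/\delta$. Using (5.8),

$$z_K\le e^{3/200}\Big(\frac{13}{100}+\frac3{200}\Big)<0.15.$$

By (5.9), $\langle R,\Sigma\rangle<1/5$ at iteration $K$. Thus

$$\Sigma^{1/2}(Y-R)\Sigma^{1/2}\succeq W-\tfrac15I\succ0.$$

Since $Y-R=X^K-\theta_KI$ and $\mathcal A(Y-R)=(1-\theta_K)b$, the theorem follows. $\blacksquare$

### 5.2. Application: Linear and semidefinite programming

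Consider the problem of minimizing $\langle C,X\rangle$ subject to $\mathcal A(X)=b$ and $X\succeq0$, with dual slack $Z=C-\mathcal A^*(\lambda)$.

**Corollary 5.2.** *Suppose that there is a primal-dual solution with zero duality gap and $\|X^*\|,\|Z^*\|\le r$. Let $0<\epsilon\le r$. Then $O(n\log^2(2nr/\epsilon))$ iterations of SSV-SQP, applied with the steplengths (5.1) to a feasibility problem of order $2n+1$, yield $(X,\lambda,Z)$ with*

$$\mathcal A(X)=b,\qquad\mathcal A^*(\lambda)+Z=C,\qquad X,Z\succ-\epsilon I,\qquad\langle C,X\rangle-b^T\lambda<\epsilon.$$

*The same bound holds for (LP), using the vector iteration (2.1).*

*Proof.* As $(X,\lambda,Z)$ ranges over the solutions of the two linear equations, the block diagonal matrices

$$\frac1{2r}\operatorname{diag}\Big(X+\epsilon I,\ \ Z+\epsilon I,\ \ \epsilon-\langle C,X\rangle+b^T\lambda\Big)$$

form an affine subspace. The primal-dual solution gives a member with all eigenvalues in $[\epsilon/(2r),1]$. Apply Theorem 5.1 to this subspace with $\delta=\epsilon/(2r)$. For (LP), all the matrices are diagonal. $\blacksquare$

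The corollary does not assume strict feasibility, nondegeneracy, or strict complementarity of the original problem.

## 6. Conclusions

Whether SSV-SQP works depends on its steplengths. No fixed fraction-to-boundary parameter makes it a correct algorithm for linear programming, even in exact arithmetic. Square-summable fractions do. Constant steplengths that compensate for the doubled primal step give a polynomial bound of the same form as the bound in [12], from an infeasible start and for semidefinite as well as linear programs.

The polynomial bound requires the objective to be moved into the constraints. We have not determined whether any steplength rule is polynomial on (LP-Sq) itself when $c\ne0$.

## References

[1] P. Armand and D. Orban, *The squared slacks transformation in nonlinear programming*, SQU J. Sci., 17 (2012).

[2] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Program., 95 (2003).

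[3] D. Cifuentes and A. Moitra, *Polynomial time guarantees for the Burer–Monteiro method*, arXiv:1912.01745.

[4] E. de Klerk, C. Roos, and T. Terlaky, *Polynomial primal-dual affine scaling algorithms in semidefinite programming*, J. Comb. Optim., 2 (1998).

[5] L. Ding and S. J. Wright, *On squared-variable formulations*, arXiv:2310.01784.

[6] L. Ding and S. J. Wright, *On squared-variable formulations for nonlinear semidefinite programming*, arXiv:2502.02099.

[7] Yu. G. Evtushenko and V. G. Zhadan, *Stable barrier-projection and barrier-Newton methods in linear programming*, Comput. Optim. Appl., 3 (1994).

[8] B. Goujaud, A. Dieuleveut, and A. Taylor, *Counter-examples in first-order optimization: a constructive approach*, arXiv:2303.10503.

[9] C. Helmberg, F. Rendl, R. J. Vanderbei, and H. Wolkowicz, *An interior-point method for semidefinite programming*, SIAM J. Optim., 6 (1996).

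[10] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Math. Program., 61 (1993).

[11] W. F. Mascarenhas, *The affine scaling algorithm fails for stepsize 0.999*, SIAM J. Optim., 7 (1997).

[12] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Math. Oper. Res., 15 (1990).

[13] M. Muramatsu and R. J. Vanderbei, *Primal-dual affine-scaling algorithms fail for semidefinite programming*, Math. Oper. Res., 24 (1999).

[14] P. D. Seymour and T. Zaslavsky, *Averaging sets: a generalization of mean values and spherical designs*, Adv. Math., 52 (1984).

[15] T. Tang and K.-C. Toh, *Optimization over convex polyhedra via Hadamard parametrizations*, arXiv:2410.23874.

[16] R. A. Tapia, *A stable approach to Newton's method for general mathematical programming problems in $R^n$*, J. Optim. Theory Appl., 14 (1974).

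[17] T. Tsuchiya and M. Muramatsu, *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems*, SIAM J. Optim., 5 (1995).

## Appendix A. Proof of Lemma 3.5

By (3.2), one step adds to $(\log v,\log\sigma)$ the vector

$$\Gamma(t)=\Big(\log\frac{1+t}{1+\beta},\ \log\frac{1-t}{1-\gamma}\Big).$$

We restrict $t$ to $[-\tau/2,\tau/2]$ and let $\mathcal H$ be the convex hull of this arc.

Use $u_1$ as abscissa and $u_1+u_2$ as height. The height of $\Gamma(t)$ is $\log(1-t^2)+\beta/2+O(\beta^2)$. Over the interval $|u_1|\le4\beta$ we have $t=O(\beta)$, so the arc has height $\beta/2+O(\beta^2)$ there. For small $\beta$, the chord joining the ends of the arc spans this interval at height less than $-\beta$. Hence $\mathcal H$ contains a neighborhood of $\mathcal K$.

We claim that for all large $N$, uniformly in $u\in\mathcal K$, the vector $Nu$ is a sum of exactly $N$ values of $\Gamma$. We use two facts.

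- Let $C_1=3\max_t\|\Gamma(t)\|_2$. For any $u'\in\mathcal H$ and any positive integer $N'$, the vector $N'u'$ is within $C_1$ of a sum of $N'$ values of $\Gamma$. This follows by writing $u'$ as a convex combination of three values and rounding the weights.
- The vectors $\Gamma'(t)$ and $\Gamma'(t')$ are independent for $t\ne t'$. The sums $\Gamma(t)+\Gamma(t')$ therefore cover a disc, say with center $w$ and radius $r_0$. So sums of $2j$ values cover the disc with center $jw$ and radius $jr_0$.

Fix $j$ with $jr_0>C_1$. There is $N_0$ such that $u'=(Nu-jw)/(N-2j)$ lies in $\mathcal H$ for all $N\ge N_0$ and all $u\in\mathcal K$. Approximate $(N-2j)u'$ by a sum of $N-2j$ values of $\Gamma$. What remains of $Nu$ is within $C_1$ of $jw$, so it is a sum of $2j$ values. This proves the claim.

Now split the path $P_0,\dots,P_N$ into blocks with lengths in $[N_0,2N_0)$. The average increment of each block lies in the convex set $\mathcal K$. By the claim, a trajectory can match the path exactly at the ends of every block. Within a block, the trajectory and the path each move a bounded distance, which gives $C_0$. $\blacksquare$
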